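# On the Expected Number of Experiments Needed to Identify a Causal Graph When at Most $K$ of $N$ Variables Can Be Manipulated at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that when each experiment may intervene on at most $K$ of $N$ variables, and experiments may be chosen adaptively and at random, the expected number of experiments sufficient and in the worst case necessary to identify a causal DAG without latent variables is

$$\max\Big\{\frac{2N}{3K},\ \log_2\log_2 N\Big\}+O(1).$$

The additive error is bounded by one absolute constant for all $1\le K\le N$, and the graph is always identified correctly. For bounded intervention sets, earlier results left a gap between $N/(2K)$ and $O(\frac NK\log\log K)$. It follows that intervention sets of size about $3N/(2\log_2\log_2N)$ do as well as unrestricted ones, up to a constant number of experiments.

## 1 THE PROBLEM

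An investigator who can manipulate several variables at once must decide which ones to manipulate together. There is usually a limit on their number, as when only some of the genes in a cell can be perturbed in one assay. We ask how many experiments are needed to find the whole causal graph under such a limit.

Eberhardt, Glymour and Scheines (2005) showed that $\lfloor\log_2N\rfloor+1$ experiments of unrestricted size are sufficient and in the worst case necessary. For sets of size at most $K<N/2$ they gave a design with $\frac NK-1+\frac N{2K}\log_2K$ experiments. Hyttinen, Eberhardt and Hoyer (2013) obtained smaller designs from separating systems. Shanmugam, et al. (2015) proved that a deterministic strategy needs a separating system even if it is adaptive, and so, by a bound of Katona (1966), needs at least $\frac NK\log_{eN/K}N$ experiments.

To get below these bounds, the experiments must be chosen at random. The graph is still arbitrary, but it is fixed before the coins are tossed, and one counts the expected number of experiments. Three results are closest to ours.

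- For $K=1$, Eberhardt (2010) obtained the value $(2N-1)/3$.
- For unrestricted $K$, Hu, Li and Vetta (2014) obtained $\Theta(\log\log N)$.
- In between, Shanmugam, et al. (2015, Theorems 4 and 5) proved a lower bound of $N/(2K)$, and an upper bound of $O(\frac NK\log\log K)$ for complete graphs with $K=N^r$, $0<r<1$.

A related line of work compares a strategy with the number of experiments needed to verify the true graph. There Choo, Shiragur and Bhattacharyya (2022) achieve a factor $O(\log N\log K)$.

We use the model of Eberhardt, et al. (2005). An unknown DAG $G$ has vertex set $V$, with $|V|=N\ge2$. An *experiment* is a set $S\subseteq V$ with $|S|\le K$. Its answer is the list of d-separation relations in $G\setminus S$, the graph obtained by deleting all edges into $S$. Passive observation, $S=\emptyset$, counts as an experiment. A *strategy* chooses each experiment using earlier answers and coin tosses, and may stop only when a single DAG is consistent with the answers. Put

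$$R(N,K)=\inf_{\text{strategies}}\ \max_G\ \mathbb E[\text{number of experiments}].$$

We prove that there is an absolute constant $C$ such that, for all $N\ge2$ and $1\le K\le N$,

$$\max\Big\{\frac{2N-1}{3K},\ \log_2\log_2N-3\Big\}\ \le\ R(N,K)\ \le\ \max\Big\{\frac{2N}{3K},\ \log_2\log_2N\Big\}+C.\tag{1}$$

The main contribution is the upper bound. It says that interventions can be grouped $K$ at a time while losing only a constant number of experiments in total. It also says that the two terms combine as a maximum and not as a sum.

## 2 THE $K=1$ CASE

The single intervention case introduces the tools we need. Suppose that passive observation and possibly other experiments have been performed. Call an edge of $G$ *open* if the DAGs consistent with the answers do not all direct it the same way, and *closed* otherwise. The open edges form the undirected *open graph*. It is known to the investigator, and it can only lose edges over time.

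We use three facts from Hauser and Bühlmann (2012, Theorem 10, Corollary 13 and Proposition 15).

1. All consistent DAGs have the same adjacencies and unshielded colliders. In particular, $G$ is identified once no edge is open.
2. An experiment $S$ closes every edge with exactly one end in $S$.
3. The open graph is chordal, and undirecting the open edges of $G$ gives a graph with no partially directed cycle. In particular, if $u\to v$ is open, so is every edge of every directed path from $u$ to $v$ in $G$.

Fix a moment, and call $u$ an *open parent* of $v$ if $u\to v$ is open at that moment. Two open parents of $v$ are adjacent by fact 1. So they can be listed as $p_1(v),p_2(v),\dots$, with $p_j(v)\to p_i(v)$ whenever $j>i$. Let $F$ be the undirected graph on $V$ with edges $\{p_1(v),v\}$. It is a forest, since $G$ is acyclic and each vertex is the head of at most one of these edges. This is the Hasse diagram used by Choo and Shiragur (2023). The investigator does not know $F$, and we use it only in the analysis.

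**Lemma 2.1** *At the fixed moment and at every later moment:*

1. *if $p_j(v)\to v$ is open, then $v,p_1(v),\dots,p_j(v)$ lie in one component of the open graph;*
2. *the ends of any open edge are joined by a path of open edges of $F$.*

**Proof:** For the first claim apply fact 3 to $p_j(v)\to\dots\to p_1(v)\to v$.

For the second, let $u\to v$ be open and take a longest directed path from $u$ to $v$. Its edges are open by fact 3, so each has the form $p_j(y)\to y$. If $j>1$, inserting $p_1(y)$ would lengthen the path. Hence all its edges belong to $F$. □

Give each vertex $v$ an independent *rank* $r_v$, uniform on $(0,1)$. We ignore ties, which have probability zero.

**Lemma 2.2** *Let $F$ be any forest on $V$, with $L$ vertices of degree at most one. Let $Y$ be the set of vertices that have an $F$-neighbor of higher rank. Then*

$$\mathbb E|Y|\le\frac{2N}3-\frac{L+2}{12}.$$

**Proof:** A vertex of degree $d$ lies in $Y$ with probability $d/(d+1)$, and

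$$\frac d{d+1}\le\frac23+\frac{d-2}{12}-\frac{\mathbf 1[d\le1]}{12}.$$

This is checked directly for $d\le5$, and for $d\ge6$ the right side is at least one. Now sum over the vertices, whose degrees add up to at most $2N-2$. □

For $K=1$, observe passively, then visit the vertices in increasing rank and intervene on each one that still has an open edge. When $v$ is visited, no earlier vertex has an open edge. So by Lemma 2.1 we intervene on $v$ only if $v\in Y$. Since $L\ge2$, we recover the value of Eberhardt (2010), apart from the passive observation.

**Proposition 2.3** $R(N,1)\le\frac{2N-1}3+1$.

## 3 THE MINIMAL EXPECTED NUMBER OF EXPERIMENTS FOR ARBITRARY $K$

For larger $K$ we visit the vertices in the same order but intervene on them in batches. An edge inside a batch may then stay open, and a large clique of such edges takes many experiments to direct. We therefore detach the few vertices that could form such cliques, and treat them concurrently in a small reserved part of each experiment.

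Write

$$b=N/K,\qquad \ell=\log_2\log_2N.$$

Clearly $R(N,K)$ is nonincreasing in $K$. So Proposition 2.3 gives the upper bound in (1) for bounded $N$, and we may take $N$ large. If $\ell>2b/3$, replace $K$ by $\lfloor 3N/(2\ell)\rfloor$. For large $N$ the new value satisfies $\ell\le 2b/3\le\ell+1$. It therefore suffices to prove $R(N,K)\le 2b/3+O(1)$ under the assumption

$$\ell\le 2b/3.\tag{2}$$

We assume (2) through the proof of Theorem 3.6. Thus both $N$ and $b$ may be taken larger than any absolute constant. All implied constants are absolute. Set

$$h=\lfloor K/b\rfloor,\qquad k=K-2h,\qquad \delta=\tfrac14b^{-1/3},\qquad \Delta=4b^3,\qquad \lambda=\lceil\log_2(\Delta+1)\rceil.$$

Since $K(1-2/b)\le k\le K$, we have $k\ge1$ and $N/k=b+O(1)$.

Call a set $U$ *sealed* if no open edge leaves it. Intervening on $U$ seals it permanently. A *schedule* for a sealed set $U$ is a sequence of subsets $U_i\subseteq U$ such that each open edge in $U$ has exactly one end in some $U_i$. Experiments $S_i$ with $S_i\cap U=U_i$ close all edges in $U$, whatever they do elsewhere.

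If the open cliques in $U$ have at most $w$ vertices, then $U$ has a schedule of length $\lceil\log_2w\rceil$. Indeed, by chordality $U$ can be properly colored with $0,\dots,w-1$, and we let $U_i$ consist of the vertices whose color has $i$th binary digit one. This is the construction of Hauser and Bühlmann (2014). Preceding it by a random bisection, as in the next proof, is the idea of Hu, Li and Vetta (2014).

**Lemma 3.1** *With at most six experiments in expectation, including passive observation, one can obtain a sealed set $B$ such that $|B|\le h$, $B$ has a schedule of length at most $\ell+2$, and every vertex outside $B$ has at most $\Delta$ open edges.*

**Proof:** Observe passively, and then intervene on a uniformly random $K$-set. By Lemma 2.1 and fact 2, $p_j(v)\to v$ stays open only if $v,p_1(v),\dots,p_j(v)$ are all inside or all outside the set. This has probability at most

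$$(1/b)^{j+1}+(1-1/b)^{j+1}\le(1-1/b)^j.$$

Summing over $v$ and $j$, at most $Nb$ edges stay open in expectation. Repeat with fresh sets until at most $2Nb$ edges are open. Each trial succeeds with conditional probability at least $1/2$, so the expected number of trials is at most two.

Let $B$ be the set of vertices with more than $\Delta$ open edges. Then $|B|\le4Nb/\Delta=K/b$, so $|B|\le h$. Seal $B$ with one experiment.

Put $w=\lceil\log_2N\rceil+1$, and intervene on a uniformly random subset of $B$. List the open parents as they were just before this experiment. If an open clique of $w+1$ vertices remains in $B$, then its causally last vertex $v$ is on the same side of the subset as $p_1(v),\dots,p_w(v)$, by Lemma 2.1. The probability that this happens for some $v\in B$ is at most $N2^{-w}\le1/2$. Repeat until no such clique remains, which takes at most two trials in expectation. Then $B$ has a schedule of length $\lceil\log_2w\rceil\le\ell+2$. □

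**The strategy.** Carry out Lemma 3.1, put $W=V\setminus B$, and draw the ranks.

1. *Sweep.* Each round of the sweep covers an interval $(\alpha,\beta]$ of ranks, where $\alpha$ is the right end of the previous interval, initially $0$. A vertex is *eligible* if it lies in $W$, has rank above $\alpha$, and at the start of the round has an open edge to a vertex of higher rank. Let $\beta$ be the least of the following:
   - the $k$th smallest rank of an eligible vertex, if there is one;
   - $\alpha+\delta$;
   - the first of the numbers $1/2$ and $1$ that exceeds $\alpha$.

   The *batch* consists of the eligible vertices of rank at most $\beta$. Intervene on the batch. The sweep ends after the round with $\beta=1$.

2. *Midpoint.* Immediately after the round with $\beta=1/2$, let $B^*$ be the union of all open cliques of 16 vertices in $W$ whose ranks differ pairwise by at most $\delta$. Put $B'=B^*$ if $|B^*|\le h$, and $B'=\emptyset$ otherwise. Seal $B'$ with one experiment, remove it from $W$, and choose a schedule for it of length at most $\lambda$. Then resume the sweep.

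3. *Cleanup.* After the sweep, let $a$ be the number of vertices in $W$ that still have open edges. Properly color the open graph on these vertices with the least possible number $\chi$ of colors. Intervene on each color class in pieces of size at most $k$. This takes at most $a/k+\chi$ rounds.

4. *Schedules.* To the intervention set of every sweep or cleanup round, add the next unused set from the schedule of $B$, and from that of $B'$ once it exists. After the cleanup, run any remaining parts of the two schedules concurrently.

Each experiment has size at most $k+2h=K$. The sets $B$, $B'$ and $W$ are disjoint and sealed. The schedules close all edges in $B$ and $B'$, and the cleanup closes all edges in $W$. So $G$ is always identified.

Let $t$ be the number of sweep rounds, and $t_1$ the number with $\beta\le1/2$. The number $T$ of experiments after those of Lemma 3.1 satisfies

$$T\le1+\max\{\,t+a/k+\chi,\ \ t_1+\lambda,\ \ \ell+2\,\}.\tag{3}$$

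From now on we condition on the outcome of Lemma 3.1. The lists $p_j(v)$ and the forest $F$ refer to the moment at which that lemma ends, except that we delete from $F$ all edges inside $B$. Thus $F$ is a fixed forest on $V$ of maximum degree at most $\Delta$, and Lemma 2.1 holds outside $B$. Let $L$ and $Y$ be as in Lemma 2.2 for this forest.

**Lemma 3.2** *When the sweep has covered $(0,\alpha]$, every open component in $W$ with at least two vertices either has all its ranks above $\alpha$ or lies within one of the batches already used.*

**Proof:** Let $uv$ be an open edge in $W$ with $r_u<r_v$ and $r_u\le\alpha$. In the round that covered $r_u$ the edge was open, so $u$ was in the batch. The edge stayed open, so $v$ was in that experiment too. Since $v\in W$, it was in the batch and not in a schedule set. The claim follows by applying this along the edges of the component. □

**Lemma 3.3** $\mathbb E\chi=O(1)$.

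**Proof:** Consider one of the cliques forming $B^*$, with causally last vertex $v$. Its other 15 vertices are among the $p_i(v)$. If their largest index is $j$, there are $\binom{j-1}{14}$ choices of indices.

By Lemmas 2.1 and 3.2, the ranks of $p_1(v),\dots,p_j(v)$ are all on the same side of $1/2$ as $r_v$. The 15 chosen ones are also within $\delta$ of $r_v$. Given $r_v$, these conditions have probability at most $(2\delta)^{15}2^{-(j-15)}$. Since $\sum_{j\ge15}\binom{j-1}{14}2^{-j}=1$, we get

$$\mathbb E|B^*|\le16N(4\delta)^{15}=16Nb^{-5}.$$

If $|B^*|>h$ then $|B^*|>K/b=N/b^2$. By Markov's inequality this has probability at most $16b^{-3}$, and even then $\chi\le\Delta+1$.

Otherwise $B'=B^*$. By Lemma 3.2, an open clique left in $W$ after the sweep lies in one batch, so its ranks differ by at most $\delta$. It was also open at the midpoint, and it avoids $B^*$, so it has at most 15 vertices. By chordality $\chi\le15$. Hence $\mathbb E\chi\le15+16b^{-3}(\Delta+1)=O(1)$. □

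We next compare the number of rounds with $|Y|/k$. The intervals of the sweep depend on the answers, so we control them through a set of independent random points.

Root each tree of $F$, and link each vertex that has children to one of them. This partitions $V$ into at most $L$ paths. Hence $F$ has a matching with at least $(N-L)/2$ edges. Fix such a matching, and for each of its edges place a *mark* in $(0,1)$ at the lower of the two ranks. Add $\lceil L/24\rceil$ auxiliary marks, each at the minimum of two fresh independent uniform numbers. The total number $M$ of marks is at least $N/24$. The marks are independent, and the map $z(x)=(1-x)^2$ makes each of them uniform on $(0,1)$.

Place a *token* at the rank of each vertex of $Y$, and at each auxiliary mark. Every mark carries a token, so the number of tokens is

$$Q=|Y|+\lceil L/24\rceil\ \ge\ M\ \ge\ N/24.\tag{4}$$

Call an interval $(\alpha,\beta]\subseteq(0,1]$ *light* if it contains fewer than $2k$ marks. Call an ordered path $(u,v,w)$ of $F$ *crowded* if some light interval $(\alpha,\beta]$ contains $r_u$ and $r_v$ and has $\alpha<r_w$. We use the following notation:

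- $Z_1$ is the number of crowded paths whose middle vertex has $F$-degree two;
- $Z_2$ is the number of edges of $F$ that have an end of $F$-degree at least three and whose ends differ in rank by at most $\delta$;
- $X=Q+4Z_2$;
- $\mathcal E$ is the event that no interval of length $\delta$ is light.

**Lemma 3.4** *The following estimates hold.*

1. $\Pr(\mathcal E^c)=O(1/b)$.
2. $\mathbb EZ_1=O(k)$.
3. $\mathbb EX\le 2N/3+1$ *and* $\operatorname{Var}X=O(Nb^6)$.

**Proof:** For the first claim, divide $(0,1]$ into $\lceil2/\delta\rceil$ equal cells. Every interval of length $\delta$ contains a cell. A cell has length at least $\delta/3$, so its image under $z$ has length at least $\delta^2/9$. The number of marks in it is therefore binomial with mean

$$\mu\ge N\delta^2/216=\Omega(Kb^{1/3}).$$

For large $b$ we have $\mu\ge4k$, and by the Chernoff bound the cell is light with probability at most $e^{-\mu/8}$. A union bound over the $O(b^{1/3})$ cells proves the claim.

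For the second claim, fix a path $(u,v,w)$ and discard the marks of matching edges that meet it. At least $M-3$ marks remain, and they are independent of $r_u,r_v,r_w$. Counting away from $r_v$, let $x^-$ be the $2k$th remaining mark below it, or $0$ if there is none. Let $x^+$ be the $2k$th above it, or $1$ if there is none.

Every light interval containing $r_v$ lies in $[x^-,x^+]$. So, given $r_v$ and the remaining marks, the path is crowded with probability at most

$$(x^+-x^-)(1-x^-)\le z(x^-)-z(x^+).$$

Among $m$ independent uniform points of $(0,1)$, the distance from a fixed point to the $j$th one on a given side, cut off at the boundary, has mean at most $j/(m+1)$. For $j\le m$ this follows by closing the interval into a circle, which can only increase that distance. For $j>m$ it is trivial. Applying this on both sides of $z(r_v)$, the path is crowded with probability at most $4k/(M-2)$. At most $2N$ ordered paths have a middle vertex of degree two, so $\mathbb EZ_1\le8Nk/(M-2)=O(k)$.

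For the third claim, the degrees $d_v$ of the forest satisfy

$$\sum_{d_v\ge3}d_v\le3\sum_{d_v\ge3}(d_v-2)\le3L.$$

Hence $\mathbb EZ_2\le6\delta L$. For large $b$ we have $\delta\le1/576$, and Lemma 2.2 gives

$$\mathbb EX\le\frac{2N}3-\frac L{12}+\frac L{24}+1+24\delta L\le\frac{2N}3+1.$$

Finally, $X$ is a function of the $N$ independent ranks. Changing one rank changes $|Y|$ by at most $\Delta+1$ and $Z_2$ by at most $\Delta$. A function of $N$ independent variables that changes by at most $c$ with any one of them has variance at most $Nc^2/2$ (the Efron–Stein inequality; see Boucheron, et al., 2013). So $\operatorname{Var}X\le N(5\Delta+1)^2/2=O(Nb^6)$. □

**Lemma 3.5** *On the event $\mathcal E$,*

$$\max\{t+a/k,\ t_1+\lambda\}\le\frac{X+4Z_1}k+2.$$

**Proof:** Consider a sweep round with interval $I=(\alpha,\beta]$ and batch $A$. Let $q_I$ be the number of tokens in $I$, and let $a_I$ be the number of vertices of $A$ counted in $a$. By Lemma 3.2, $a=\sum_Ia_I$.

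First suppose that $I$ is light. Call an edge of $F$ *tangled in $I$* if it is the first edge $uv$ of a path $(u,v,w)$ of $F$ with $r_u,r_v\in I$ and $r_w>\alpha$. Let $\tau_I$ be the number of such edges.

Any $v_0\in A$ has, at the start of the round, an open edge to a vertex of higher rank. By Lemma 2.1 there is then an open path $v_0,v_1,\dots,v_j$ in $F$ with $r_{v_j}>r_{v_0}$. By Lemma 3.2 all its ranks exceed $\alpha$. Consequently,

$$\text{if } r_{v_1}<r_{v_0},\text{ then } r_{v_1}\in I,\ j\ge2,\text{ and } v_0v_1\text{ is tangled in } I.\tag{5}$$

The hypothesis of (5) holds whenever $v_0\notin Y$. So each vertex of $A$ either has a token or is an end of a tangled edge, and $|A|\le q_I+2\tau_I$.

Next, every edge of $F$ with both ends in $A$ is tangled. Write it as $uv_0$ with $r_u<r_{v_0}$, and take the above path from $v_0$. If $v_1=u$, apply (5). Otherwise use the path $(u,v_0,v_1)$. By Lemmas 2.1 and 3.2, every vertex counted in $a_I$ is an end of such an edge. Hence $a_I\le2\tau_I$.

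On $\mathcal E$ a light interval is shorter than $\delta$, so $|A|=k$ unless $\beta\in\{1/2,1\}$. We conclude that

$$k\cdot\mathbf 1\big[\beta\notin\{1/2,1\}\big]+a_I\le q_I+4\tau_I.\tag{6}$$

If $I$ is not light, put $\tau_I=0$. Then (6) holds again, because $k+a_I\le2k\le q_I$.

An edge is tangled in at most one round. If the middle vertex of its path has degree two, that path is counted in $Z_1$. Otherwise the edge is counted in $Z_2$. Thus $\sum_I\tau_I\le Z_1+Z_2$, and summing (6) over all rounds gives

$$k(t-2)+a\le X+4Z_1.$$

On $\mathcal E$ the interval $(1/2,1]$ holds at least $2k\lfloor1/(2\delta)\rfloor$ tokens. For large $b$ this is at least $k\lambda$, since $\lambda=O(\log b)$. Summing (6) over the first $t_1$ rounds therefore gives

$$k(t_1-1)\le X+4Z_1-k\lambda.$$

These two inequalities prove the lemma. □

**Theorem 3.6** *There is an absolute constant $C$ such that, for all $N\ge2$ and $1\le K\le N$, an expected $\max\{2N/(3K),\log_2\log_2N\}+C$ experiments of size at most $K$ are sufficient to identify any DAG on $N$ variables.*

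**Proof:** As explained above, we may assume (2) and take $N$ large. Each sweep round takes $k$ new vertices, advances by $\delta$, or ends at $1/2$ or $1$. So $t\le N/k+1/\delta+2$ always, and (3) gives $T\le\chi+O(b)$. Using this bound off $\mathcal E$ and Lemma 3.5 on $\mathcal E$,

$$T\le\max\{X/k,\ell\}+4Z_1/k+\chi+3+O(b)\,\mathbf 1[\mathcal E^c].$$

By Lemmas 3.3 and 3.4,

$$\mathbb ET\le\mathbb E\max\{X/k,\ell\}+O(1).$$

Put $\theta=(2N/3+1)/k=2b/3+O(1)$. Then $\mathbb EX/k\le\theta$, and $\ell\le\theta$ by (2).

If $b\ge24\ell$, then (4) gives $X/k\ge b/24\ge\ell$ always. So the expected maximum is at most $\theta$.

If $b<24\ell$, then

$$\mathbb E\max\{X/k,\ell\}\le\theta+\frac{\mathbb E|X-\mathbb EX|}k\le\theta+O\Big(\frac{b^4}{\sqrt N}\Big)=\theta+O(1).$$

Adding the experiments of Lemma 3.1 gives $2b/3+O(1)$ in both cases. □

We turn to necessity, with $N\ge2$ and $K$ arbitrary. Let $G$ be the complete DAG whose causal order is uniformly random. A lower bound on the average cost over this distribution is also a lower bound in the worst case. In proving it we may fix the strategy's coins.

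For complete $G$, *the answer to $S$ is determined by the directions of the edges between $S$ and $V\setminus S$.* These directions clearly determine the adjacencies of $G\setminus S$. Its unshielded colliders have one of two forms, where $s,s'\in S$ and $u,u'\notin S$:

- $s\to u\leftarrow s'$, with both $s$ and $s'$ before $u$;
- $s\to u\leftarrow u'$, with $u'$ before $s$ and $s$ before $u$.

So these are determined too. Adjacencies and unshielded colliders determine the d-separation relations (Verma and Pearl, 1990).

**Lemma 3.7** *On the random complete DAG, every strategy uses at least $(2N-1)/(3K)$ experiments in expectation.*

**Proof:** Let a *query* of $v$ reveal the set of vertices preceding $v$. Each experiment can be simulated by at most $K$ queries. The queried vertices divide the others into consecutive blocks. Given the answers, the orders within the blocks are independent and uniform.

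Give a block of size $n$ the weight $\varphi(n)=(2n-1)/3$ if $n\ge2$, and put $\varphi(0)=\varphi(1)=0$. A query in a block of size $n\ge2$ replaces it by two blocks of expected total weight

$$\frac2n\sum_{j=2}^{n-1}\frac{2j-1}3=\frac{2n-4}3=\varphi(n)-1.$$

There are at most $N$ such queries, and other queries leave the weight unchanged. The total weight starts at $(2N-1)/3$ and must be zero when $G$ is identified. Hence the expected number of queries is at least $(2N-1)/3$. □

The next argument follows the idea of Hu, Li and Vetta (2014) that one of many small cliques will be unlucky. We track the probabilities closely enough to lose only an additive constant.

**Lemma 3.8** *Let $t$ be an integer with $0\le t\le\log_2\log_2N-2$. Every strategy identifies the random complete DAG within $t$ experiments with probability at most $\exp(-4N\,2^{-2^{t+2}})$.*

**Proof:** Cut the causal order into $\lfloor N/2^{t+1}\rfloor\ge N/2^{t+2}$ consecutive *live* blocks of size $2^{t+1}$, and a remainder. Reveal everything except the orders within the live blocks. We keep revealing information so that these orders remain independent and uniform, and all answers so far are determined by what has been revealed. If the strategy stops early, continue with passive observations.

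Let $S$ be the next experiment. In each live block, of size $n$ say, choose by a fixed rule a set $A$ of $n/2$ vertices lying wholly inside or wholly outside $S$. If $A$ is the first half of the block, it becomes the new live block and we reveal the order of the second half. Otherwise we reveal the order of the whole block, which dies. No new live block is split by $S$, so the answer to $S$ is determined, and the orders within the live blocks are still independent and uniform.

Whatever $S$ is, the blocks survive this step independently, each with probability $\binom n{n/2}^{-1}\ge2^{-(n-1)}$. So the initial blocks survive all $t$ steps independently, each with probability at least

$$\prod_{j=2}^{t+1}2^{-(2^j-1)}=2^{-2^{t+2}+t+4}.$$

A survivor has two vertices whose order is undetermined. The probability that there is no survivor is at most $\exp(-4N2^{-2^{t+2}})$. □

**Theorem 3.9** *For all $N\ge2$ and $1\le K\le N$, an expected $\max\{(2N-1)/(3K),\log_2\log_2N-3\}$ experiments of size at most $K$ are in the worst case necessary.*

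**Proof:** The first term is Lemma 3.7. For the second we may assume $\ell\ge2$. Put $t^*=\lfloor\ell\rfloor-2$. For $t=t^*-i\ge0$ we have $2^{t+2}\le\log_2N-i$. By Lemma 3.8, more than $t$ experiments are then needed with probability at least $1-\exp(-4\cdot2^i)$. Summing over $0\le t\le t^*$, the expected number of experiments is at least

$$t^*+1-\sum_{i\ge0}e^{-4\cdot2^i}\ \ge\ t^*\ >\ \ell-3.\qquad□$$

Theorems 3.6 and 3.9 together prove (1).

## 4 DISCUSSION

Eberhardt, et al. (2005) asked which size of intervention set is optimal. For randomized strategies, (1) gives a threshold. Up to $K\approx3N/(2\log_2\log_2N)$, the expected number of experiments is inversely proportional to $K$, apart from a bounded term. Beyond that point all further increases in $K$ together save only a constant. Both lower bounds use the uniformly random complete DAG, so this one distribution is hardest for every $K$, up to an additive constant.

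The result has several limitations. It concerns the expectation over the investigator's coins, and the deterministic bounds still govern what can be guaranteed for every sequence of tosses. We have not optimized $C$, and the value our proof gives is very large, so the theorem does not establish a practical advantage for small systems. The exact value of $R(N,K)$ remains undetermined. Finally, we assume exact independence information and no latent variables, selection bias or feedback. The three facts of Section 2, and with them the forest on which the analysis rests, depend on these assumptions.
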